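# The Cost of One Possible Error in Self-Correcting Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many calls $n$ agents need before all know all secrets, when one transmitted value may be wrong. We use the synchronous semantics of self-correcting gossip, in which only secrets are exchanged and the protocol is not common knowledge. For protocols in which a caller cannot choose among agents she has never heard of, which include all symmetric distributed protocols, the optimal worst-case number of calls is $\Theta(n^2)$. A central scheduler cannot restore the classical linear bound: if no error actually occurs, every call sequence reaching the goal has $\Omega(n\log n)$ calls. If the error does occur, $2n-1$ calls can suffice.

## 1 Introduction

In the gossip problem each of $n$ agents starts with a secret, and two agents in a call tell each other all the secrets they hold. For $n\ge4$, it takes exactly $2n-4$ calls until everybody holds every secret [3, 8, 13]. Linear length survives the removal of the central scheduler: given a clock, whoever makes the first call can call everybody twice. It also survives failures. Berman and Hawrylycz [4] showed that $(k+\frac32)(n-1)$ calls suffice when $k$ calls may be lost; see [7, 10] for later bounds. Quadratic length is known to be necessary for a second-order goal, that everybody knows that everybody holds all secrets [16].

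Cignarale, van Ditmarsch, Felber, Gattinger, Rincon Galeana and Sundararajan [5] introduced *self-correcting gossip*. One value may be altered in transmission, and agents discard values they know to be wrong. (Unreliable agents had been considered in [14].) Holding a secret now differs from knowing it. They observe that everybody knows all secrets once every pair has made two correct calls, and that an agent can come to know a secret without calling its owner. They leave optimality open, and ask whether a faulty call always delays the goal.

In this work we show that the mere possibility of an error destroys linearity, already for the first-order goal that all know all secrets. In the semantics of [5] we prove the following.

- Call a protocol *blind* if a caller cannot choose among the agents whose secrets she lacks. Every blind protocol needs at least $n(n-6)/10$ calls in the worst case. The protocol "call someone whose secret you do not know" needs at most $n(n-1)+1$ (Theorem 10).
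- Every error-free call sequence that reaches the goal, however it was scheduled, has $\Omega(n\log n)$ calls (Theorem 14).
- With an actual error the goal can be reached in $2n-1$ calls (Proposition 4). For large $n$, every shortest sequence reaching the goal therefore contains an error.

We do not determine the optimum for centrally scheduled error-free sequences. It lies between $\Omega(n\log n)$ and $O(n^2)$.

The lower bounds cannot come from counting disjoint paths, since by [4] linearly many calls provide enough of these. An agent must also *know* that a secret reached her in two independent ways. We therefore rebuild the calls she did not see, so that some agent makes only one call. The rebuilt sequence must give her the same sets at the same moments.

Several ingredients are borrowed. Exchanging the roles of two agents after a call goes back to [8]. Letting an adversary pick an unknown callee is a standard device in complete networks [11]. Counting the places where paths branch is familiar from distance and reachability preservers [1, 6].

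## 2 Knowing secrets despite one transmission error

### 2.1 Calls, views and knowledge

We recall the semantics of [5], phrased in terms of views.

**Calls.** Let $A$ be a set of $n\ge 2$ agents. The secret of agent $b$ has two possible values, $b$ and $\bar b$. An *initial distribution* $S$ selects the correct value of each secret, and initially each agent holds only the correct value of her own.

In a call $ab$, each of the two agents sends the other all values she holds. A call may be *faulty*: in one direction, the two values of one secret are interchanged. We write $a^cb$ if this happens to secret $c$ on its way from $a$ to $b$. A *call sequence* $\sigma$ has at most one faulty call, and is *error-free* if it has none. A *state* is a pair $(S,\sigma)$.

**Definition 1 (View and knowledge).** The *view* of agent $a$ in $(S,\sigma)$ consists of:

- her initial value and the length of $\sigma$;
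- for each of her calls, its position, its direction, her partner and the set she received.

Agent $a$ *knows secret* $b$, written $S,\sigma\models \mathit{Kv}_a b$, if secret $b$ has the same correct value in all states in which $a$ has this view. After a call, an agent holds the values she held or has just received, except those she now knows to be incorrect.

This is a recursion on the length of $\sigma$. What an agent holds is a function of her view. Correct values are never discarded, an agent never holds the wrong value of her own secret, and knowledge of a secret persists [5, Lemmas 7, 9 and 10]. Along an error-free sequence the agents perform ordinary gossip, and we then identify values with the names of their owners.

**The goal.** We study
$$\mathit{Know}_A:=\bigwedge_{a,b\in A}\mathit{Kv}_a b .$$
It is implied by the goal called correct super success in [5], that everybody knows that everybody holds exactly the correct values.

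If no succession of calls leads from $b$ to $a$, then changing the value of secret $b$ does not affect the view of $a$. So $\mathit{Know}_A$ requires at least $2n-4$ calls for $n\ge4$. For the same reason, after an error-free sequence an agent can only know secrets that she holds.

### 2.2 Semantic results

All our lower bounds end with the following lemma. It reverses the correction of a faulty call in [5, Lemma 12].

**Lemma 2 (Single call).** Let $\sigma$ and $\tau$ be error-free, and let $a$ have the same view in $(S,\sigma)$ and $(S,\tau)$. If an agent $d\neq a$ is involved in exactly one call of $\tau$, then $S,\sigma\not\models \mathit{Kv}_a d$.

*Proof.* Obtain $T$ from $S$ by changing the value of secret $d$. Obtain $\tau'$ from $\tau$ by altering secret $d$ in the only message that $d$ sends. The two changes cancel in that message. By induction on the position, every agent other than $d$ has the same view, and hence the same holding, in $(T,\tau')$ as in $(S,\tau)$. So $a$ cannot distinguish $(T,\tau')$ from $(S,\sigma)$. ∎

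Agents see the clock, so we cannot simply delete calls. The next lemma supplies harmless calls to put in their place.

**Lemma 3 (Padding).** Let $\pi$ be error-free and let $y,z\neq a$. Suppose that the only call of $z$ is with $y$, and that every set received by $a$ contains both or neither of $y$ and $z$. Then inserting further calls $zy$ anywhere in $\pi$ does not change the sets received by $a$.

*Proof.* These sets can only grow. If a secret $v\ne z$ travels to a partner of $a$ in the longer sequence, then each visit to agent $z$ is a detour from $y$ to $y$ and can be omitted. So $v$ arrived in $\pi$ as well. If secret $z$ arrives in the longer sequence, then so does secret $y$. Hence $y$ arrived in $\pi$, and by assumption so did $z$. ∎

### 2.3 Examples

An agent who sees a conflict learns that the error has been used up [5]. This can be arranged for all agents at once.

**Proposition 4.** There is a sequence of $2n-1$ calls, one of them faulty, after which $\mathit{Know}_A$ holds.

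*Proof.* Name the agents $d,h,u_1,\dots,u_{n-2}$ and take
$$d^dh\,.\,dh\,.\,hu_1\cdots hu_{n-2}\,.\,hd\,.\,du_1\cdots du_{n-2}.$$
Until her third call with $d$, agent $h$ considers it possible that secret $d$ has the other value and that the sequence began with $dh.d^dh$. She therefore returns the wrong value to $d$ in the second call, and passes both values to every $u_i$.

Every agent thus learns that the faulty call concerns secret $d$ and has already happened. In all states she considers possible, the values she receives for other secrets are correct, and so is the value that $d$ subsequently sends her for secret $d$. By the end she has received a value for every secret. ∎

Knowledge without direct calls is also possible when no error occurs, and on a large scale.

**Example 5.** Let $\ell\ge1$ and $n=2\cdot4^\ell+4\ell+1$. We give an error-free sequence in which one agent $a$ gets to know all secrets while taking part in only $8\ell\le4\log_2 n$ calls.

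The other agents are twins $u_x,v_x$ for $x\in\{0,1\}^{2\ell}$, and collectors $b_{i,s}$ for $1\le i\le2\ell$ and $s\in\{0,1\}$. The calls are as follows.

1. Each $u_x$ calls $v_x$.
2. For each $w\in\{0,1\}^\ell$, the $2^\ell$ agents $u_x$ for which $x$ begins with $w$ pool their secrets. Then $\ell$ different members of this group call $b_{1,w_1},\dots,b_{\ell,w_\ell}$, one each.
3. The agents $v_x$ do the same with the second half of $x$ and the collectors $b_{\ell+i,w_i}$.
4. Agent $a$ calls all collectors, and then calls them all again.

Agent $a$ knows the collectors' secrets, as she heard each twice from its owner. In her first round, $b_{i,s}$ sends her its own secret and those of the twins with $x_i=s$. So the secret of a twin $u$ occurs in $2\ell$ of these sets. Their intersection consists of $u$ and her twin, and none of them contains $a$.

Suppose that the value received for $u$ is wrong in some state with the same view. The faulty call then gives this value to an agent $y\ne u$. Let $z$ be the next partner of $y$ other than $u$. From that call on, every holder of the wrong value also holds secrets $y$ and $z$. If $a\in\{y,z\}$, the last of the $2\ell$ sets contains $a$. Otherwise all of them contain the three secrets $u,y,z$. Both are impossible, so $a$ knows secret $u$.

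## 3 Protocols without a central authority

### 3.1 Blind protocols

A *protocol* specifies for each state which calls are permitted. An *execution* is a call sequence of permitted calls, any one of which may be faulty. The *cost* of a protocol is the least $m$ such that, for every initial distribution, $\mathit{Know}_A$ holds after all executions of length $m$ and after all shorter executions that cannot be extended. The cost is infinite if there is no such $m$. As in [5], knowledge is evaluated over all call sequences, so agents do not assume that the protocol is followed.

**Definition 6 (Blind protocol).** A protocol is *blind* if the following holds after every error-free execution. If $ab$ is permitted and $a$ does not hold secret $b$, then $ac$ is permitted for every $c$ whose secret $a$ does not hold.

Suppose that call conditions depend only on the caller's view and are invariant under renaming of agents, as in the symmetric distributed protocols of [2, 15]. Then the protocol is blind, because neither $b$ nor $c$ occurs in the view of $a$. Blindness is much weaker than this, since it allows call conditions to depend on the entire state.

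Blindness costs almost nothing in ordinary gossip. Let anybody make the first call. The caller then calls all remaining agents, and calls all but the last once more. This takes $2n-3$ calls.

### 3.2 Chains

**Definition 7 (Chain).** An error-free sequence is a *chain* if the agents involved in it can be numbered $1,2,\dots$ so that the first call of each agent $i\ge2$ is with an agent $c_i$ who holds exactly $\{1,\dots,i-1\}$. This call is the *entry* of $i$.

Agent $1$ counts as having entered from the start. An agent who has entered holds a set $\{1,\dots,\ell\}$, and we call $\ell$ her *level*. The level of a call is the level of its two agents afterwards. The entry of $i$ is the first call of level $i$.

**Lemma 8.** If an execution of a blind protocol is a chain and some call is permitted after it, then it extends to a longer execution that is a chain.

*Proof.* Any single correct call is a chain. So let $j\ge2$ be the last agent to have entered. She has level $j$. Let $ab$ be permitted.

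If both agents have entered, or if $a$ has level $j$, append $ab$. Otherwise either $a$ has not entered, or $a$ has level below $j$ and $b$ has not entered. In both cases $a$ holds neither secret $b$ nor secret $j$. So $aj$ is permitted, and we append that call. ∎

Nothing like Example 5 can happen in a chain.

**Proposition 9.** If agent $a$ takes part in $k$ calls of a chain $\sigma$ and then knows all secrets, then $n\le 5k+6$.

*Proof.* Suppose $n\ge5k+7$. As $a$ holds all secrets, all agents have entered.

**Choosing substitutes.** Call a level *marked* if it is $1$, or $a$ has it at some time, or a partner has it just before a call with $a$. The entry of $a$ marks two levels, and each of her other calls marks at most one new level. So there are $\mu\le k+2$ marked levels. They include $n$ and the number of $a$ herself.

Call an agent *regular* if she is a partner of $a$, or is one of $y,c_y,c_{y+1}$ for a marked $y$. All other agents are *ordinary*. As $c_1$ and $c_{n+1}$ do not exist, at most $k+3\mu-2$ agents are regular. Hence at least $\mu+1$ are ordinary.

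Let $g(y)$ be the number of ordinary agents $\le y$ minus the number of marked levels $\le y$. Let $\theta$ minimise $g$ among the marked levels. Going through the marked levels $y>\theta$ in increasing order, we can choose distinct ordinary agents $e_y$ with $\theta<e_y<y$. Since
$$g(n)-g(\theta)\ge g(n)-g(1)\ge2,$$
two ordinary agents $d,z>\theta$ are left over.

**Rewriting the calls.** We obtain $\pi$ from $\sigma$ position by position. Calls of level at most $\theta$ are kept. For consecutive marked levels $p<y$ with $p\ge\theta$, we treat the calls with level in $(p,y]$ as follows.

1. The entry of $y$ is kept.
2. If $c_y\ne c_{p+1}$, the first call of $c_y$ of level above $p$ is replaced by $c_{p+1}c_y$.
3. For each $i$ with $p<i<y$ and $i\ne c_y$, the entry of $i$ is replaced by $iy$.
4. All other calls of level strictly between $p$ and $y$ are deleted.
5. In the other calls of level $y$, an ordinary participant is replaced by $e_y$. If both participants are ordinary, the call is deleted.

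The call replaced in rule 2 comes no earlier than the entry of $p+1$, and before the entry of $y$. If $c_y>p$, it is the entry of $c_y$. Otherwise it is not an entry at all, because $c_y\neq c_{p+1}$. So the rules do not conflict.

**No agent holds too much.** Give a call of $\pi$ *rank* $y$ if it arises from the rules for $(p,y]$. A kept call of level at most $\theta$ has its level as rank. Both agents in a call of rank $y$ have number at most $y$.

Moreover, the ranks of each agent's calls never decrease. For calls at positions where she also called in $\sigma$, this is inherited from her levels. She can acquire other calls in three ways.

- Agent $y$ acquires calls of rank $y$ before her entry.
- Agent $c_{p+1}$ acquires a call of rank $y$ while her level in $\sigma$ is strictly between $p$ and $y$.
- Agent $e_y$ has one call from rule 3, of rank at most $y$, followed only by calls of rank $y$.

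Each of these respects the order of ranks. Consequently, after a call of rank $y$ its agents hold only secrets $\le y$.

**Regular agents hold enough.** Consider a call of $\pi$ that comes from a call of $\sigma$ of marked level $y$. We claim that afterwards both its agents hold $\{1,\dots,y\}$. This is clear for $y\le\theta$, as calls of level at most $\theta$ are unchanged and precede each agent's other calls. For $y>\theta$ we use induction on the position.

Consider first the entry of $y$. Agent $c_{p+1}$ is regular and has level $p$ in $\sigma$ just before the entry of $p+1$. So she then holds $\{1,\dots,p\}$ in $\pi$, by induction (or from the start, if $p=1$). Either she is $c_y$, or she passes this set to $c_y$ by rule 2. By rule 3, agent $y$ has collected every secret in $(p,y]$ except possibly that of $c_y$. The claim follows for this call.

In any other call of level $y$, one participant already has level $y$ in $\sigma$. If she is regular, the induction hypothesis applies to her. If she is ordinary, consider the earliest call of level $y$ with an ordinary participant. It comes before the present call, and its other participant is regular. So $e_y$ received $\{1,\dots,y\}$ there. This proves the claim.

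**The view of $a$.** The calls of $a$ have marked levels and regular participants, so they are unchanged. A partner who has already entered has a marked level $y$ in $\sigma$. Her earlier calls in $\pi$ have rank at most $y$, so by the last two steps she sends exactly $\{1,\dots,y\}$. If a partner $b$ enters in the call with $a$, then $b-1$ is marked. So $b$ acquires no earlier calls and sends $\{b\}$. Thus $a$ receives the same sets as in $\sigma$.

Agents $d$ and $z$ have one call each in $\pi$. That of $z$ is with the least marked $y>z$. Since $y-1$ is unmarked, $y$ is not $a$ and does not enter in a call with $a$. Therefore every set received by $a$ contains both or neither of $y,z$.

Fill the deleted positions with $zy$. By Lemma 3, agent $a$ has the same view as in $\sigma$. By Lemma 2 she does not know secret $d$, a contradiction. ∎

### 3.3 The optimal cost

**Theorem 10.** Every blind protocol has cost at least $n(n-6)/10$. The blind protocol that permits $ab$ exactly when $\neg \mathit{Kv}_a b$ has cost at most $n(n-1)+1$.

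*Proof.* Let a blind protocol have finite cost $m$. By Lemma 8 it has an execution that is a chain and that either has length $m$ or is shorter and cannot be extended. After it $\mathit{Know}_A$ holds. By Proposition 9 every agent takes part in at least $(n-6)/5$ calls. Hence $m\ge n(n-6)/10$.

The second protocol is blind, and it stops exactly when $\mathit{Know}_A$ holds. After two correct calls between $a$ and $b$, each has twice received the same value from its owner. If that value were wrong there would have been two errors, so each knows the other's secret. Thus no pair makes more than two correct calls, and there is at most one faulty call. ∎

The lower bound uses only error-free executions.

## 4 Centrally scheduled call sequences

A central scheduler need not produce a chain. We show that it still needs superlinearly many calls.

### 4.1 Wires, cones and types

Fix an error-free sequence $\sigma$ and an agent $a$ who holds all secrets after it. Let $\alpha_1,\dots,\alpha_k$ be her calls. Let $Y_j$ be the set she receives in $\alpha_j$, and $X_j$ the set she holds afterwards. Agent $a$ and her partners are *special*.

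**Wires.** Cut the timeline of every agent at her calls, and call the pieces *wires*. Each call has two entering and two outgoing wires, which gives a directed acyclic graph. A call *precedes* another if a directed path leads from the first to the second. Wires of special agents are *special*.

**Cones.** The *cone* $C_j$ consists of $\alpha_j$ and all calls preceding it, and $C_0=\emptyset$. A *wire of $C_j$* is one that enters a call of $C_j$. A *fork* of $C_j$ is a call whose outgoing wires are both wires of $C_j$. Let $F_j$ be the number of forks, so that $0=F_0\le F_1\le\dots\le F_k$.

For $j\ge1$ there are $2|C_j|$ wires of $C_j$. Of these, $|X_j|$ are initial and $|C_j|-1+F_j$ leave a call. Hence
$$|C_j|=|X_j|-1+F_j. \tag{1}$$

**Types.** *Target $j$* is the wire on which the partner of $a$ enters $\alpha_j$. The *type* $t(w)$ of a wire $w$ is the set of $j$ such that target $j$ equals $w$ or can be reached from it. The type of an agent $v$ is that of her initial wire, namely $t(v)=\{j: v\in Y_j\}$.

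The type of a call is the union of the types of its outgoing wires. An outgoing wire is *full* if it has the type of its call. Types can only shrink along a directed path, so a path contains at most $k$ outgoing wires that are not full.

### 4.2 Thinning a call sequence

We let agents of the same type hand their secrets to one representative, and then carry out only a few of the original calls. Item 4 below ensures that this takes no extra time before the first $h$ calls of $a$, where $\sigma$ may have no time to spare.

**Lemma 11 (Thinning).** There is an absolute integer constant $\gamma$ with the following property. Let $0\le h\le k$ and $M=2^{\gamma k}(F_h+1)$. Then there are a set $Q$ of at most $M$ agents, containing the special ones, and an error-free sequence $\pi$ such that:

1. Agent $a$ has the same calls in $\pi$ as in $\sigma$, in the same order, and receives the same sets.
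2. The sequence $\pi$ begins with one *gathering call* for each $v\notin Q$, between $v$ and a non-special member of $Q$ of the same type.
3. At most $M$ further calls follow. They correspond to distinct calls of $\sigma$, with each $\alpha_j$ corresponding to itself. Precedence between them in $\pi$ implies precedence in $\sigma$.
4. For $1\le j\le h$, the cone of $\alpha_j$ in $\pi$ has at most $|C_j|$ calls.

*Proof.* Let $Q_0$ consist of the special agents and one non-special *representative* of each type that occurs among non-special agents. Then $|Q_0|\le k+1+2^k$.

**Choosing $Q$.** Call the wires of $C_h$ *inner*. A call of $C_h$ is *plain* if it does not involve $a$, exactly one of its outgoing wires is inner, that wire is full, and the other outgoing wire is not special. We construct a set $H$ of inner wires such that:

- (i) $H$ contains all inner wires that are special or are initial wires of agents in $Q_0$.
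- (ii) If a wire of $H$ enters a call, then all inner wires leaving the call are in $H$. Unless the call is plain, its other entering wire is in $H$ too.
- (iii) If a wire of $H$ leaves a call, then a wire of $H$ enters it.

Take the initial wires of $Q_0$ and the wires leaving forks of $C_h$. Let $H_0$ consist of the inner wires that are among these or can be reached from them. Only forks have two inner outgoing wires, so $H_0$ is a union of at most $|Q_0|+2F_h$ paths. It satisfies (i).

Say that a call is *touched* if a wire of $H_0$ enters or leaves it. A touched call that is not plain is a fork, or involves $a$, or is the last call in $C_h$ of a partner of $a$, or has a non-full outgoing wire in $H_0$. So there are at most
$$F_h+2k+k(|Q_0|+2F_h)$$
such calls.

For each wire outside $H_0$ that enters one of these calls, add the wire and search backwards from it. Whenever an added wire leaves a call, add one entering wire if the call is plain, and both if it is not. Let $H$ be $H_0$ together with the added wires. Then (i)–(iii) hold.

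A call met in a backward search has an inner outgoing wire outside $H_0$. So it is not a fork, no wire of $H_0$ enters it, and it involves no special agent. The search therefore branches only behind a non-full wire. This happens at most $k$ times along any path, so each search reaches at most $2^k$ initial wires.

Let $Q$ consist of $Q_0$ and the agents whose initial wire is in $H$. Then $|Q|\le2^{O(k)}(F_h+1)$.

**Constructing $\pi$.** First each $v\notin Q$ calls the representative of her type. Then we place every agent on her initial wire. We process the calls of $C_h$ and after that those of $C_k\setminus C_h$, each group in the order of $\sigma$.

At a call, the two agents standing on its entering wires either call each other (we *execute* the call) or do not (we *skip* it). They then move to its two outgoing wires. Special agents always stay on their own wires, but two non-special agents may change places.

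We also declare certain wires *loaded*. At the start these are the initial wires of $Q$. The rules will keep all special wires loaded.

For a call of $C_h$:

- If both entering wires are in $H$, execute it and load both outgoing wires.
- If exactly one is in $H$, the call is plain by (ii). Skip it, move the agent on that wire to the inner outgoing wire, and load this wire.
- If neither is in $H$, skip it and load nothing.

By (i) and the definition of plain, the second rule keeps a special agent on her own wire.

A call of $C_k\setminus C_h$ is *exceptional* if it involves $a$ or has a special outgoing wire that is not full. There are at most $k+k(k+1)$ exceptional calls. We execute them and load both outgoing wires. For any other call, let $\lambda$ be its number of loaded entering wires and $\varphi$ its number of full outgoing wires.

- If $\lambda\le\varphi$, skip it. Move the agents on loaded wires to full wires, and load those.
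- If $\lambda=2$ and $\varphi=1$, execute it and load only the full wire.
- If $\lambda\ge1$ and $\varphi=0$, execute it and load both outgoing wires.

At these calls special entering wires are loaded and special outgoing wires are full. So special agents can again stay on their own wires, and these remain loaded.

**Item 1.** Two invariants hold throughout the processing.

- The agent on a wire $w$ holds only secrets $v$ with $t(v)\supseteq t(w)$.
- If $j\in t(v)$ and $\alpha_j$ has not been processed, then secret $v$ is held by an agent on a loaded wire whose type contains $j$.

Both hold after the gathering calls. The first is preserved because the type of an entering wire contains the types of both outgoing wires. The second is preserved at a skipped call because agents on loaded wires move to loaded full wires. It is preserved at an executed call because the types of the loaded outgoing wires cover the type of the call.

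When $\alpha_j$ is about to be processed, all calls preceding it have been processed. So target $j$ is the only occupied wire whose type contains $j$. By the invariants, the partner of $a$ holds exactly $Y_j$.

**Items 2 and 3.** Item 2 holds by construction. Agents move along directed paths of $\sigma$, which gives the statement on precedence. It remains to count the executed calls.

Let $x_1$ and $x_2$ be the numbers of calls of $C_h$ entered by one and by two wires of $H$. Counting $H$ by where its wires end and where they begin gives
$$x_1+2x_2\le|Q|+x_1+x_2+F_h .$$
So at most $|Q|+F_h$ calls of $C_h$ are executed.

After $C_h$ has been processed, exactly the agents in $Q$ stand on loaded wires. Give each occupied loaded wire $w$ weight $3^{|t(w)|}$. The total weight is then at most $3^k|Q|$. An exceptional call raises it by at most $2\cdot3^k$, and a skipped call leaves it unchanged.

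Every other executed call lowers the weight. Indeed, if its type has $s$ elements, it replaces weight $2\cdot3^s$ by $3^s$, or weight at least $3^s$ by at most $2\cdot3^{s-1}$. Hence at most $2^{O(k)}(F_h+1)$ calls are executed in all. Choose $\gamma$ so that $M$ bounds both this number and $|Q|$.

**Item 4.** Let $j\le h$. The cone of $\alpha_j$ in $\pi$ contains only gathering calls of agents in $X_j\setminus Q$ and executed calls of $C_j$. It suffices to show that at least $|X_j\setminus Q|$ calls of $C_j$ are skipped.

Let $r_1$ and $r_2$ be the numbers of calls of $C_j$ entered by one and by two wires outside $H$. These are the skipped calls of $C_j$, and $r_1+2r_2$ wires of $C_j$ lie outside $H$. Among those wires are $|X_j\setminus Q|$ initial wires and, by (iii), an outgoing wire of each of the $r_2$ calls. Therefore $r_1+r_2\ge|X_j\setminus Q|$. ∎

### 4.3 Restoring the clock

The next lemma is the usual criterion for scheduling unit jobs with release times and deadlines, cf. [9]. For $0\le i<j\le k$, let $G_{ij}$ be the number of positions of $\sigma$ that do not involve $a$ and lie after $\alpha_i$ and before $\alpha_j$. Conditions that mention $\alpha_0$ are void.

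**Lemma 12 (Rescheduling).** Let $\pi$ be an error-free sequence in which the calls of $a$ are $\alpha_1,\dots,\alpha_k$ and every other call precedes $\alpha_k$. Let $N_{ij}$ be the number of calls of $\pi$, not involving $a$, that are preceded by $\alpha_i$ and precede $\alpha_j$. Suppose $N_{ij}\le G_{ij}$ for all $i<j$. Then the calls of $\pi$ can be assigned distinct positions of $\sigma$, respecting precedence, so that each $\alpha_j$ has its position in $\sigma$.

*Proof.* For a call $c$ not involving $a$, let $\alpha_{i(c)}$ be the last call of $a$ preceding $c$, with $i(c)=0$ if there is none. Let $\alpha_{j(c)}$ be the first call of $a$ that $c$ precedes. The *window* of $c$ consists of the positions between these two that do not involve $a$.

Windows are intervals, so the hypothesis gives Hall's condition. The calls can therefore be placed at distinct positions in their windows. Among such placements, maximise the sum over all calls of the index in $\pi$ times the assigned position.

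If $c$ precedes $c'$, then $i(c)\le i(c')$ and $j(c)\le j(c')$. Were $c$ placed after $c'$, exchanging them would respect both windows and increase the sum. So the placement respects precedence. ∎

### 4.4 The superlinear bound

**Proposition 13.** Let $a$ know all secrets after an error-free sequence $\sigma$. If she takes part in $k$ calls, of which $h_0$ are among the first $2n$ calls of $\sigma$, then $n\le3\cdot2^{\gamma k(h_0+1)}+1$.

*Proof.* Put $\Lambda=2^{\gamma k}$. Let $h\ge 0$ be least such that $h=h_0$ or $F_{h+1}\ge\Lambda(F_h+1)$. For $i<h$ we have $F_{i+1}+1\le\Lambda(F_i+1)$. Hence
$$M:=\Lambda(F_h+1)\le\Lambda^{h_0+1}.$$

Suppose $n\ge3M+2$, and take $Q$ and $\pi$ from Lemma 11. There are two agents $d,z\notin Q$ whose only calls are their gathering calls. Delete from $\pi$ all calls outside the cone of $\alpha_k$. The gathering calls remain, since $a$ ends up holding every secret.

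We check the hypothesis of Lemma 12. For $i\ge1$, no gathering call is preceded by $\alpha_i$, so $N_{ij}\le G_{ij}$ by item 3.

For $i=0$ we must show that the size of the cone of $\alpha_j$ in $\pi$ is at most the position of $\alpha_j$ in $\sigma$. That position is at least $|C_j|$, so item 4 settles the case $j\le h$. For $j>h$, the cone in $\pi$ has at most $|X_j|-1+M$ calls, and there are two cases.

- If $j\le h_0$, then $F_j\ge F_{h+1}\ge M$. By (1), the cone has at most $|C_j|$ calls.
- If $j>h_0$, the cone has fewer than $2n$ calls, while the position of $\alpha_j$ exceeds $2n$.

Place the calls as in Lemma 12. Precedence is respected, so $a$ receives the same sets. Fill all remaining positions of $\sigma$ with the gathering call of $z$. By Lemma 3, agent $a$ now has the same view as in $\sigma$, and $d$ has only one call. This contradicts Lemma 2. ∎

**Theorem 14.** Every error-free call sequence after which $\mathit{Know}_A$ holds has $\Omega(n\log n)$ calls.

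*Proof.* The first $2n$ calls have at most $4n$ participants, counted with multiplicity. So at least half of the agents have $h_0\le8$. By Proposition 13, each of them takes part in at least $(\log_2n-2)/(9\gamma)$ calls. ∎

Example 5 shows that the logarithmic bound for an individual agent cannot be improved in general. Combining Theorem 14 with Proposition 4 answers, for the goal $\mathit{Know}_A$, the question from [5] whether faulty calls always cause delay.

**Corollary 15.** For all sufficiently large $n$, the shortest call sequences after which $\mathit{Know}_A$ holds have between $2n-4$ and $2n-1$ calls, and each of them contains a faulty call.

## 5 Discussion and conclusion

### 5.1 Multiple errors and known protocols

**Multiple errors.** Suppose that up to $f\ge1$ faulty calls are allowed. Lemma 2 keeps its proof, and the remaining lower-bound arguments concern only error-free sequences. So the lower bounds of Theorems 10 and 14 hold for every $f\ge1$. In the protocol of Theorem 10, a pair now makes at most $f+1$ correct calls, which gives cost at most $(f+1)\binom n2+f$. The optimal cost of a blind protocol is therefore $\Theta(n^2)$ for each fixed $f\ge1$.

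**Known protocols.** It is essential that agents do not rely on the protocol being followed. Let the first caller call every other agent three times, and then do so again. Suppose that agents only consider executions of this protocol possible, as with the protocol-dependent knowledge of [17], and that there is at most one error. After the first pass the caller knows every secret by majority, so she holds exactly the correct values. After the second pass all others know them by majority too. This takes $6(n-1)$ calls. For blind protocols, common knowledge of the protocol thus saves a factor of order $n$.

### 5.2 Conclusion

In synchronous self-correcting gossip, one possible error raises the optimal worst-case cost of blind protocols from linear to $\Theta(n^2)$. Even a central scheduler needs $\Omega(n\log n)$ calls when the error does not occur, although linearly many can suffice when it does.

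The main question left open is whether a central scheduler can reach $\mathit{Know}_A$ with $o(n^2)$ correct calls. By Example 5, a better lower bound would have to exploit that many agents must reach the goal in the same sequence. We also leave open the dependence on $f$, and the corresponding bounds when agents exchange more than secrets, as in full-information protocols [12].
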